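# P-Hardness of Linear Programming at Inverse-Polynomial Accuracy and the Method of Feedback Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**—Linear programming is proved to remain P-complete when only low accuracy is required. For every constant $K\ge1$, it is P-hard to distinguish programs with optimal value 1 from programs whose value stays below $1/100$ after each constraint is relaxed by the factor $K$ and by the additive term $N^{-2}$. Here $N$ is the number of variables and constraints, all coefficients are $0$ or $\pm1$, and the feasible set lies in the unit cube. It follows that, for every fixed $\kappa>0$, it is P-hard to solve matrix games and packing programs with accuracy $N^{-\kappa}$. The same holds for the smooth system of the method of feedback functions at $\tau=N^{-\kappa}$, for every feedback function of at most power growth. Unless P = NC, none of these problems can be solved in a polylogarithmic number of efficiently parallelizable iterations.

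**Keywords:** linear program, feedback functions, P-completeness, parallel complexity, matrix game, interior point method

## 1. INTRODUCTION

Consider the dual pair of linear programs

$$\text{maximize } F(x)=\sigma^{\mathrm T}x\quad\text{subject to}\quad Ax\le\beta,\ x\ge0, \tag{1.1}$$

$$\text{minimize } G(\Lambda)=\beta^{\mathrm T}\Lambda\quad\text{subject to}\quad A^{\mathrm T}\Lambda\ge\sigma,\ \Lambda\ge0, \tag{1.2}$$

where $x=(\xi_1,\dots,\xi_n)$, $\Lambda=(\lambda_1,\dots,\lambda_m)$, and $N=n+m$. Umnov and Umnov [1] replace this pair with the smooth system

$$A\bar x-\beta=\tau\Psi(\bar\Lambda),\qquad A^{\mathrm T}\bar\Lambda-\sigma=-\tau\Psi(\bar x). \tag{1.3}$$

The *feedback function* $\Psi$ is an increasing bijection of $(0,+\infty)$ onto $\mathbb R$, applied to each component. Their examples are $\ln u$ and $(u-1/u)/2$. The inequalities disappear at the cost of an error controlled by $\tau>0$.

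One would like to know how much is gained by accepting this error. Can $\Psi$ be chosen so that, for a moderately small $\tau$, system (1.3) is solved by a number of linear systems that is polynomial in $\log N$? More generally, is linear programming harder than linear algebra only when very high accuracy is demanded?

We answer both questions in the negative, assuming that P $\ne$ NC and, for the first question, that $\Psi$ has at most power growth at $0$ and $+\infty$. The main result, Theorem 3.5, shows that (1.1) remains P-hard when the constraints may be violated by any fixed factor and by $N^{-2}$ in addition. Its consequences are derived in Section 4.

## 2. OUTLINE OF THE REDUCTION TO LINEAR PROGRAMS

We use the terminology of [2]. The class NC consists of the problems solved by uniform circuits of polynomial size and polylogarithmic depth. It includes the solution of linear systems [3]. Distinguishing two cases is *P-hard* if every problem in P reduces to it in logarithmic space. A P-hard problem is not in NC unless P = NC.

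Linear programming is P-hard [4]. So are the approximation of the optimal value under exactly satisfied constraints [5, 6] and the exact solution of programs with nonnegative data [7]. These reductions encode a circuit gate by gate, which requires exponentially fine accuracy in the constraints.

**Example 1.** A disjunction $z=u\vee v$ is encoded by $\xi_z\le\xi_u+\xi_v$. Start from the constant 0, and let each gate be the disjunction of two copies of the preceding one. This gives the program

$$\text{maximize }\xi_T\quad\text{subject to}\quad \xi_0\le0,\quad \xi_t\le2\xi_{t-1},\quad 0\le\xi_t\le1 .$$

Its value is 0. If the first constraint may be violated by $\delta$, the point $\xi_t=\min\{1,2^t\delta\}$ has value 1 as soon as $T\ge\log_2(1/\delta)$. Thus, with $\delta=N^{-2}$, the encoding is reliable only for circuits of logarithmic depth. If constraints may also be violated by the factor 2, even a chain of copies $\xi_t\le\xi_{t-1}$ fails in this way.

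Low accuracy does help in important cases. Packing and covering programs, including mixed ones, can be solved with relative error $\varepsilon$ in parallel time polynomial in $\log N$ and $1/\varepsilon$ [8–10]. On well-rounded polytopes, interior point methods take $O(\sqrt N\log(N/\varepsilon))$ Newton steps [11]. The results of [4–7] leave room for a method that is polylogarithmic in both $N$ and $1/\varepsilon$. They also leave room for an extension of [8–10] to coefficients of arbitrary signs, with an inverse-polynomial additive tolerance. Oracle lower bounds [12, 13] do not apply to methods that read and factor the matrix.

The closest earlier results come from the theory of interactive proofs. Feige and Kilian [14] verify an exponentially long computation by a refereed game based on bisection in time. Kalai, Raz, and Rothblum [15] verify it against no-signaling provers, whose strategies are described by constraints of the Sherali–Adams type [16]. Scaled down to circuits of size $S$, these constructions lead to linear programs of quasipolynomial size $\exp((\log S)^{O(1)})$. A reduction of that size does not establish P-hardness and does not exclude methods with $N^{o(1)}$ iterations.

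We borrow bisection from [14]. From [15] we borrow the use of locally consistent distributions and the idea of attaching a random checksum to each layer of the circuit. The new ingredient is the checksum itself. It has $O(\log S)$ bits, uses $O(\log S)$ random bits, and fails with polynomially small probability. Such parameters are well known [17], but we need a further property: the error bound must be provable from polynomially many sets of $O(\log S)$ symbols each. We obtain it by following one wrong symbol along a biased walk on a tree. As in the sum-check protocol [18], the random symbols enter one at a time.

We now describe the construction. Fix $K\ge1$ and a prime

$$q\ge100\,(4K)^{20}. \tag{2.1}$$

Constants in $O(\cdot)$ may depend on $K$ and $q$.

1. *The circuit.* Evaluating a Boolean circuit whose gates have at most two arguments and are listed in topological order is P-complete [19]. Take $S=2^h$, $h\ge1$, greater than the number of gates and of the same order. Form $S$ layers of $S$ gates each. The first layer consists of zeros. In every later layer, gate $j$ applies the operation of the original gate $j$ to the preceding layer; inputs and unused gates are constants. One gate $g_{\rm out}$ of layer $S$ then carries the output. We regard all gates as operations on the field $\mathbb F_q$, reading nonzero arguments as 1.

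2. *The checksums.* Put $\ell=3h$. Let $\mathcal T$ be the tree with the vertices

$$(y,j),\qquad 0\le y\le\ell+1,\quad 0\le j<\lceil S/2^y\rceil ,$$

in which $(y+1,\lfloor j/2\rfloor)$ is the parent of $(y,j)$ for $y\le\ell$. The number $y$ is the *height*. Thus $\mathcal T$ is a complete binary tree with $S$ leaves and a path attached above its root. The $2h+2$ vertices of height at least $h$ form the *stem*. The *cell* of a vertex consists of that vertex and its children.

For each layer $t=1,\dots,S-1$ and each $r=(r_1,\dots,r_\ell)\in\mathbb F_q^\ell$, consider the following process. At time 0, the leaves hold the gates of layer $t$ and the other vertices hold zeros. At time $i=1,\dots,\ell$, a vertex $p$ with children $p',p''$ receives the value

$$z_p^{(i)}=\begin{cases}z_p^{(i-1)}+r_i\,z_{p'}^{(i-1)}+r_i^2\,z_{p''}^{(i-1)}&\text{if the height of }p\text{ has the parity of }i,\\[2pt] z_p^{(i-1)}&\text{otherwise.}\end{cases} \tag{2.2}$$

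Terms for missing children are omitted.

The quantity $z_p^{(i)}$ is a *node* with the name $(t;r_1,\dots,r_i;p)$. Two sequences $r$ with the same first $i$ terms therefore share their nodes up to time $i$. The gates are also nodes, and the leaves at time 0 are identified with them. Every node is computed by a *rule* from at most three *predecessors*; a constant has none. Denote the true value of a node $g$ by $a_g^*$.

Let $Z_t(r)$ be the set of stem nodes at time $\ell$. This is the checksum of layer $t$. Also put $Z_0(r)=\varnothing$ and $Z_S(r)=\{g_{\rm out}\}$.

3. *The contexts.* A *walk of order* $i$, where $0\le i\le\ell$, is a sequence $\pi=(p_0,\dots,p_{i+1})$ of vertices of $\mathcal T$ in which $p_0$ has height 0 and consecutive vertices are adjacent. The height of $p_\nu$ is at most $\nu$ and has the parity of $\nu$. An index $\nu\in\{1,\dots,i\}$ is a *descent* if $p_{\nu+1}$ is a child of $p_\nu$. Put

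$$W_{t,\pi}(r)=\{(t;r_1,\dots,r_\nu;p):\ 0\le\nu\le i,\ \operatorname{dist}(p,p_\nu)\le2\}. \tag{2.3}$$

At time $\nu$, this set contains the cell of $p_\nu$ and the cells of all its neighbors. It does not depend on $p_{i+1}$ or on $r_{i+1},\dots,r_\ell$.

A *block* is a set $Z_t(r)$, a set $W_{t,\pi}(r)$, or a node together with its predecessors. A *context* is a union of three blocks. Blocks and contexts are listed by the parameters that define them, so the same set may be listed several times. Since $\varnothing$ is a block, a union of fewer than three blocks is also a context.

An assignment $a\in\mathbb F_q^U$ on a context $U$ is *admissible* if two conditions hold:

- it obeys the rule of every node of $U$ whose predecessors all lie in $U$;
- it gives $g_{\rm out}$ the value 1 if $g_{\rm out}\in U$.

Let $\mathcal A(U)$ be the set of admissible assignments on $U$.

4. *The program.* Put $k=12h+6$. For every *stage* $s=0,\dots,k$, context $U$, and $a\in\mathcal A(U)$, introduce a variable $\xi^s_{U,a}\ge0$ and the constraint

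$$\xi^s_{U,a}\le1. \tag{2.4}$$

For every $s\ge1$, ordered pair of contexts $U,V$, and $c\in\mathbb F_q^{U\cap V}$, introduce the constraint

$$\sum_{a\in\mathcal A(U):\ a|_{U\cap V}=c}\xi^s_{U,a}\ \le\sum_{a\in\mathcal A(V):\ a|_{U\cap V}=c}\xi^{s-1}_{V,a}. \tag{2.5}$$

Constraints of the form $0\le0$ are kept. Fix one copy of the empty context and denote its only variable at stage $s$ by $\xi^s_\varnothing$. The objective is

$$F(x)=\xi^k_\varnothing . \tag{2.6}$$

The true values $a_g^*$ do not occur in this program. They are used only in its analysis.

## 3. PROOF OF VALIDITY OF THE REDUCTION

**Theorem 3.1.** *Program (2.4)–(2.6) can be constructed in logarithmic space, and $q^h\le N\le S^{O(1)}$. If the circuit outputs 1, then the optimal value is 1 and is attained at a point with coordinates 0 and 1.*

**Proof.** 1. A walk of order $i$ is specified by a leaf and $i$ choices among at most three neighbors. Hence nodes, blocks, and contexts have names of $O(h)$ bits. A ball of radius 2 in $\mathcal T$ has at most 10 vertices, so a context has at most $30(\ell+1)$ nodes. An assignment is therefore also a string of $O(h)$ bits, and $N\le S^{O(1)}$. At least $q^\ell$ contexts are listed, and each gives a constraint, so $N\ge q^h$.

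The list of nodes of a context need not be stored, because any member of it can be recomputed from the name of the context in space $O(h)$. Admissibility and agreement of assignments are checked by running through these members. Thus the program can be written out in space $O(h)$.

2. Suppose the output is 1. Then $a^*|_U$ is admissible for each $U$. Set $\xi^s_{U,a}=1$ for $a=a^*|_U$ and $\xi^s_{U,a}=0$ otherwise. Both sides of (2.5) equal 1 if $c=a^*|_{U\cap V}$, and both equal 0 otherwise. This point has $F=1$, which is optimal by (2.4). ∎

In Theorems 3.2–3.4, we assume that the circuit outputs 0. We also fix a vector $x\ge0$ satisfying the relaxed constraints

$$A^+x\le K(A^-x+\beta)+N^{-2}\mathbf 1. \tag{3.1}$$

Here $A^+$ and $A^-$ are the entrywise positive and negative parts of $A=A^+-A^-$, and $\mathbf 1$ is the vector of ones. In other words, the right-hand sides of (2.4) and (2.5) are multiplied by $K$ and then increased by $N^{-2}$.

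A node $g$ is *right* in an assignment $a$ if $a_g=a_g^*$, and *wrong* otherwise. A set of nodes is right if all its nodes are right, and wrong otherwise. A *statement* $E$ is a condition on the values of a specified set of nodes, called its *support*. We consider only statements whose support lies in some context. For a context $U$ containing the support, put

$$[U,E]_s=\sum_{a\in\mathcal A(U):\ a\text{ satisfies }E}\xi^s_{U,a},\qquad \mu_s(E)=\max_U\,[U,E]_s ,$$

where the maximum is over all such contexts.

Let $U$ and $V$ both contain the support of $E$. Sum the relaxed constraints (2.5) over all $c$ satisfying $E$. There are at most $N$ of them. Maximizing over $U$, we obtain

$$\mu_s(E)\le K\,[V,E]_{s-1}+\eta,\qquad\eta=N^{-1}\le q^{-h}, \tag{3.2}$$

for every $s\ge1$ and *every* context $V$ containing the support of $E$.

**Definition.** A statement $E$ is *heavy at stage* $s$ if

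$$\mu_s(E)\ge\theta_s,\qquad \theta_s=\tfrac1{100}(4K)^{s-k}.$$

A heavy statement is satisfied by some admissible assignment. Since $k\le18h$, condition (2.1) gives $\eta\le\theta_0$.

**Theorem 3.2.** *Let $E$ be heavy at stage $s\ge1$. Let a context $V$ contain the supports of $E$ and of at most three statements $E_j$. Suppose that every admissible assignment on $V$ satisfying $E$ satisfies some $E_j$. Then some $E_j$ is heavy at stage $s-1$. In particular, $E$ itself is heavy at all earlier stages.*

**Proof.** If no $E_j$ were heavy at stage $s-1$, inequality (3.2) would give

$$\mu_s(E)\le K\sum_j[V,E_j]_{s-1}+\eta<3K\theta_{s-1}+\theta_{s-1}\le\theta_s .$$

For the last assertion, take $E_1=E$. ∎

For a walk $\pi$ of order $i$, let $E_{t,\pi}(r)$ be the statement with support $W_{t,\pi}(r)$ that consists of the following conditions:

(a) for each $\nu=0,\dots,i$, the cell of $p_{\nu+1}$ is wrong at time $\nu$;

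(b) for each descent $\nu$, the vertex $p_\nu$ is right at time $\nu$.

This statement does not depend on $r_{i+1},\dots,r_\ell$.

We will use one observation twice. Let $i\ge1$, and take an admissible assignment on a context containing $W_{t,\pi}(r)$. Let $e,e',e''$ be the errors $a_g-a_g^*$ of $p_i$ and its children at time $i-1$, with error 0 for a missing child. By (2.3), the context contains the cell of $p_i$ at both times $i-1$ and $i$. The height of $p_i$ has the parity of $i$, so (2.2) shows that

$$\text{at time }i,\ \text{the error of }p_i\text{ is }e+r_ie'+r_i^2e'',\ \text{and its children have errors }e',e''. \tag{3.3}$$

**Theorem 3.3.** *Suppose that $F(x)\ge1/100$. Then, for every $r\in\mathbb F_q^\ell$, there are a layer $t\in\{1,\dots,S-1\}$ and a walk $\pi$ of order $\ell$ with more than $h$ descents such that $E_{t,\pi}(r)$ is heavy at stage $\ell+1$.*

**Proof.** Fix $r$ and omit it from the notation. A *step* is one application of Theorem 3.2.

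1. The identically true statement with empty support is heavy at stage $k$. Every admissible assignment on $Z_S$ makes $g_{\rm out}$ wrong, and $Z_0$ is empty. After one step, the statement "$Z_0$ is right and $Z_S$ is wrong" is therefore heavy.

2. Suppose that "$Z_t$ is right and $Z_{t'}$ is wrong" is heavy, and let $t''=(t+t')/2$. On the context $Z_t\cup Z_{t''}\cup Z_{t'}$, this statement implies the same statement for $(t,t'')$ or for $(t'',t')$. After $h$ such steps, we obtain a heavy statement "$Z_t$ is right and $Z_{t+1}$ is wrong" with $0\le t\le S-1$.

3. Work in the context $Z_t\cup Z_{t+1}$, and repeatedly split the wrong set into one node and the remainder. After at most $2h+1$ steps, we obtain a heavy statement

$$\text{“}Z_t\text{ is right and }g\text{ is wrong”} \tag{3.4}$$

with $g\in Z_{t+1}$.

4. Suppose that (3.4) is heavy. Then $g$ has predecessors, because an admissible assignment cannot make a constant wrong. Consider the context formed by $Z_t$, the node $g$, and its predecessors. An admissible assignment on it that makes $g$ wrong also makes a predecessor wrong. One step therefore replaces $g$ in (3.4) with a predecessor.

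After at most $\ell+1$ steps, $g$ is a gate of layer $t$. The case $t=0$ cannot occur, since the process would then reach a constant. Hence $t\ge1$.

5. Let $p_0$ be the leaf holding this gate, and let $p_1$ be its parent. After one step in the context $Z_t\cup W_{t,\pi}$, the statement

$$\text{“}Z_t\text{ is right and }E_{t,\pi}\text{ holds”} \tag{3.5}$$

is heavy for the walk $\pi=(p_0,p_1)$ of order 0.

Suppose that (3.5) is heavy for $\pi=(p_0,\dots,p_i)$, where $1\le i\le\ell$. This walk has at most three extensions $\pi'$ of order $i$. They all have the same set $W_{t,\pi'}$, which contains $W_{t,\pi}$. Take an admissible assignment on $Z_t\cup W_{t,\pi'}$ satisfying (3.5). By condition (a), the errors $e,e',e''$ in (3.3) are not all zero. There are two cases.

- If $p_i$ is wrong at time $i$, let $p_{i+1}$ be its parent. The parent exists because the height of $p_i$ is at most $\ell$.
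- If $p_i$ is right at time $i$, then $e+r_ie'+r_i^2e''=0$, so $e'$ or $e''$ is nonzero. By (3.3), a child of $p_i$ is wrong at time $i$. Let $p_{i+1}$ be that child.

In both cases, the cell of $p_{i+1}$ is wrong at time $i$ and condition (b) holds. Thus the assignment satisfies (3.5) for some extension. After $\ell$ steps, (3.5) is heavy for a walk of order $\ell$.

6. Let this walk have $d$ descents. The height of $p_{\ell+1}$ is $3h+1-2d$. If $d\le h$, the cell of $p_{\ell+1}$ lies in the stem. By (a), this cell is wrong at time $\ell$, so $Z_t$ is wrong and (3.5) cannot be satisfied. Hence $d>h$.

One more step discards the condition on $Z_t$. The total number of steps is at most

$$1+h+(2h+1)+(\ell+1)+1+\ell+1=9h+5=k-(\ell+1).$$

The last assertion of Theorem 3.2 completes the proof. ∎

A descent at time $i$ requires $r_i$ to be a root of a polynomial that is determined by nodes independent of $r_i$. The next theorem shows that this cannot happen often.

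**Theorem 3.4.** *For every $t\in\{1,\dots,S-1\}$ and every walk $\pi$ of order $\ell$ with at least $h$ descents,*

$$q^{-\ell}\sum_{r\in\mathbb F_q^\ell}\mu_{\ell+1}\big(E_{t,\pi}(r)\big)\le6K^{3h+2}\,(2/q)^h .$$

**Proof.** 1. Let $\pi_i=(p_0,\dots,p_{i+1})$, write $E_i(r)=E_{t,\pi_i}(r)$, and put

$$M_i=q^{-\ell}\sum_r\mu_{i+1}\big(E_i(r)\big),\qquad i=0,\dots,\ell.$$

Apply (3.2) to the identically true statement and the empty context. By the relaxed constraint (2.4),

$$M_0\le\mu_1(\text{true})\le K\xi^0_\varnothing+\eta\le K(K+N^{-2})+\eta\le3K^2 .$$

2. Let $i\ge1$ and fix $r_1,\dots,r_{i-1}$. This fixes the context $V=W_{t,\pi_{i-1}}(r)$ and the statement $E=E_{i-1}(r)$.

If $i$ is not a descent, we use only that $E_i(r)$ implies $E$. By (3.2),

$$\mu_{i+1}\big(E_i(r)\big)\le\mu_{i+1}(E)\le K\mu_i(E)+\eta .$$

Averaging gives $M_i\le KM_{i-1}+\eta$.

Now let $i$ be a descent. For $\rho\in\mathbb F_q$, let $E^\rho$ be the statement "$E$ holds and $e+\rho e'+\rho^2e''=0$", where $e,e',e''$ are as in (3.3). Its support is $V$. By (b) and (3.3), every admissible assignment satisfying $E_i(r)$ satisfies $E^{r_i}$. Hence

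$$\mu_{i+1}\big(E_i(r)\big)\le\mu_{i+1}(E^{r_i})\le K\,[V,E^{r_i}]_i+\eta .$$

For an assignment on $V$ satisfying $E$, condition (a) says that $e+\rho e'+\rho^2e''$ is a nonzero polynomial in $\rho$. It has at most two roots, so

$$\sum_{\rho\in\mathbb F_q}[V,E^\rho]_i\le2\,[V,E]_i\le2\mu_i(E).$$

Averaging first over $r_i$ and then over the other components gives $M_i\le(2/q)KM_{i-1}+\eta$.

3. There are at least $h$ descents, so these recurrences yield

$$M_\ell\le K^\ell\big(3K^2(2/q)^h+\ell\eta\big).$$

It remains to note that $\ell\eta\le3hq^{-h}\le3(2/q)^h$. ∎

We can now prove the main result.

**Theorem 3.5.** *Fix $K\ge1$. Consider programs (1.1) of the form*

$$\text{maximize one coordinate of }x^k\quad\text{subject to}\quad Bx^s\le Cx^{s-1}\ \ (1\le s\le k),\quad 0\le x^s\le\mathbf 1\ \ (0\le s\le k),$$

*where $B$ and $C$ are matrices of zeros and ones and $k=O(\log N)$. It is P-hard to distinguish the following cases:*

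(i) *the optimal value is 1 and is attained at a point with coordinates 0 and 1;*

(ii) *every $x\ge0$ with $A^+x\le K(A^-x+\beta)+N^{-2}\mathbf 1$ has $F(x)<1/100$.*

**Proof.** Program (2.4)–(2.6) has the stated form. By Theorem 3.1, it can be constructed in logarithmic space and satisfies (i) if the circuit outputs 1.

Suppose that the circuit outputs 0 and that some $x\ge0$ satisfying (3.1) has $F(x)\ge1/100$. By Theorem 3.3, for every $r$,

$$\theta_{\ell+1}\le\sum_{t,\pi}\mu_{\ell+1}\big(E_{t,\pi}(r)\big),$$

where $1\le t\le S-1$ and $\pi$ ranges over the walks of order $\ell$ with more than $h$ descents. The index set does not depend on $r$ and has at most $S^2\,3^\ell=108^h$ elements. Averaging over $r$ and applying Theorem 3.4, we obtain

$$\tfrac1{100}(4K)^{-9h-5}\le6K^2\,(216K^3)^h\,q^{-h}<(4K)^{4h+2}q^{-h}.$$

Hence $q^h<100\,(4K)^{13h+7}\le\big(100\,(4K)^{20}\big)^h$, which contradicts (2.1). Thus (ii) holds. ∎

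Linear programs can be solved in polynomial time, so the problem in Theorem 3.5 is P-complete.

The theorem also covers errors in the data. Fix $\varepsilon\in(0,1)$ and put $K=(1+\varepsilon)/(1-\varepsilon)$. Perturb each entry of $A$ and $\beta$ with relative error at most $\varepsilon$. A point $x\ge0$ that satisfies the perturbed constraints up to $(1-\varepsilon)N^{-2}$ satisfies (3.1). The problem therefore stays P-hard even when relative errors of 99% are allowed in every coefficient.

## 4. CONSEQUENCES FOR THE METHOD OF FEEDBACKS AND OTHER METHODS

In this section, $A,\beta,\sigma$ are the data from Theorem 3.5 with $K=1$. Case (ii) then says that

$$x\ge0,\quad Ax\le\beta+N^{-2}\mathbf 1\quad\Longrightarrow\quad F(x)<1/100. \tag{4.1}$$

By increasing $h$, we may assume that $N$ exceeds any given constant.

**Theorem 4.1.** *For every fixed $\kappa>0$, the following problems are P-hard.*

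1. *Find, within $1/4$, the maximum of a coordinate over a polytope given by $N$ inequalities with $O(\log N)$-bit coefficients and lying between the cubes $[0,N^{-3}]^n$ and $[0,2]^n$.*
2. *Find, within $N^{-\kappa}$, the value of an $N\times N$ matrix game with entries $0,\pm1$.*
3. *Find, with relative error $N^{-\kappa}$, the value of a packing program $\max\{\mathbf 1^{\mathrm T}z: Hz\le\mathbf 1,\ z\ge0\}$, where $H$ is an $N\times N$ matrix with entries $1,2,3$.*
4. *Find, within a factor of 2, the minimum over the nonnegative orthant of a positive, strongly convex quadratic function of $N$ variables whose Hessian has condition number at most $N^{10}$.*

**Proof.** 1. Take the polytope in (4.1). It contains the smaller cube because $\beta\ge0$ and the entries of $A$ are $0,\pm1$. It lies in the larger cube by (2.4). The maximum of $F$ over it is at least 1 in case (i) and less than $1/100$ in case (ii).

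2. Put

$$\Gamma=\begin{pmatrix}A&-\beta\\-\sigma^{\mathrm T}&1\end{pmatrix},\qquad v=\min_z\max_i(\Gamma z)_i ,$$

where $z=(x,\xi_0)$ ranges over probability vectors. In case (i), $v\le0$.

Suppose that $\Gamma z\le\varepsilon\mathbf 1$ with $\varepsilon=N^{-3}/4$. The rows coming from (2.4) give $\xi_j\le\xi_0+\varepsilon$. Hence $1\le(n+1)\xi_0+n\varepsilon$, and so $\xi_0\ge1/(2N)$. The point $x/\xi_0$ then satisfies the hypothesis of (4.1) and has $F\ge1-N^{-2}$. Therefore $v>N^{-3}/4$ in case (ii).

Repeating rows and columns does not change $v$. Enlarge $\Gamma$ in this way to a square matrix of order $N'=N^{1+\lceil5/\kappa\rceil}$. An error of $(N')^{-\kappa}\le N^{-5}$ then separates the two cases.

3. Obtain $H$ by adding 2 to every entry of the enlarged matrix. The packing program has value $1/(v+2)$. This is at least $1/2$ in case (i) and less than $1/(2+N^{-3}/4)$ in case (ii).

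4. Minimize

$$\|Ax+w-\beta\|^2+(1-F(x))^2+N^{-8}\big(\|x\|^2+\|w\|^2\big)$$

over $x\ge0$, $w\ge0$. The eigenvalues of the Hessian lie in $[2N^{-8},2N^2]$. In case (i), take an optimal $x$ and $w=\beta-Ax\le N\mathbf 1$. This gives a value of at most $N^{-5}$. In case (ii), a value of at most $N^{-4}$ would contradict (4.1). ∎

We now return to system (1.3). For every $\tau>0$, it has a unique positive solution $\bar x(\tau),\bar\Lambda(\tau)$; compare [1, Theorem 3.2]. Indeed, it asks for a zero of the sum of two operators. One is affine with a skew-symmetric matrix. The other is $\tau\Psi$, which is maximal monotone, strictly monotone, and coercive.

**Theorem 4.2.** *Fix $\kappa>0$ and a feedback function satisfying*

$$|\Psi(u)|\le c\,(u^\gamma+u^{-\gamma})\qquad\forall u>0 \tag{4.2}$$

*for some constants $c,\gamma>0$. Consider programs (1.1) in which $A$ has entries $0,\pm1$, the vector $\beta\in[0,2]^m$ has $O(\log N)$-bit entries, and $F$ is a coordinate. For $\tau=N^{-\kappa}$, it is P-hard to distinguish $F(\bar x(\tau))\ge0.9$ from $F(\bar x(\tau))\le0.1$.*

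**Proof.** 1. Consider the pair (1.1), (1.2) with right-hand side $\beta'=\beta+N^{-2}\mathbf 1$. Let $x^*,\Lambda^*$ be optimal, with value $F^*\le2$. Since $N^{-2}\sum_i\lambda_i^*\le G(\Lambda^*)=F^*$, we have $\Lambda^*\le2N^2\mathbf 1$.

Let $w$ equal $N$ on the rows (2.4) and 1 on the other rows. Then $A^{\mathrm T}w\ge0$. The points

$$x^\circ=(1-N^{-3})x^*+N^{-6}\mathbf 1,\qquad\Lambda^\circ=\Lambda^*+N^{-3}w$$

are feasible, have all coordinates in $[N^{-6},N^6]$, and satisfy

$$F(x^\circ)\ge F^*-2/N,\qquad G(\Lambda^\circ)\le F^*+2/N. \tag{4.3}$$

2. Let $R$ be the primitive of $\Psi$ with minimum value 0. It is convex, so $\Psi(\bar u)(u-\bar u)\le R(u)$ for all $u,\bar u>0$. Put $L(x,\Lambda)=F(x)+G(\Lambda)-\Lambda^{\mathrm T}Ax$. For positive $x$ and $\Lambda$, system (1.3) gives

$$L(x,\bar\Lambda)-L(\bar x,\Lambda)=\tau\sum_j\Psi(\bar\xi_j)(\xi_j-\bar\xi_j)+\tau\sum_i\Psi(\bar\lambda_i)(\lambda_i-\bar\lambda_i)\le\tau\sum_jR(\xi_j)+\tau\sum_iR(\lambda_i).$$

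Take $x=x^\circ$ and $\Lambda=\omega\Lambda^\circ$, where $\omega\in\{1/2,2\}$. By (4.2), the right-hand side is then at most $\Delta=O(\tau N^{6\gamma+7})$. Feasibility of $x^\circ$ and $\Lambda^\circ$ gives

$$L(x^\circ,\bar\Lambda)\ge F(x^\circ),\qquad L(\bar x,\omega\Lambda^\circ)\le(1-\omega)F(\bar x)+\omega G(\Lambda^\circ).$$

The two values of $\omega$ therefore yield

$$2F(x^\circ)-G(\Lambda^\circ)-2\Delta\le F(\bar x)\le2G(\Lambda^\circ)-F(x^\circ)+\Delta .$$

By (4.3), $|F(\bar x(\tau))-F^*|\le6/N+2\Delta$, which is $O(1/N)$ for all $\tau\le N^{-6\gamma-8}$. We have $F^*\ge1$ in case (i) and $F^*<1/100$ in case (ii). For large $N$, this gives the required separation at all such $\tau$.

3. Add variables with zero columns and zero objective coefficients until the size is $N'=N^{\lceil(6\gamma+8)/\kappa\rceil}$. Their equations in (1.3) are independent of the others, and $(N')^{-\kappa}\le N^{-6\gamma-8}$. ∎

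Both feedback functions used in [1] satisfy (4.2) with $\gamma=1$.

Call an iterative method *parallelizable* if its state has polynomially many bits and its initialization, each iteration, and its output are computable in NC. An iteration may, for example, multiply matrices, solve linear systems, try polynomially many step lengths, and round the result to a fixed polynomial precision.

**Corollary 4.1.** *Suppose that a parallelizable method solves one of the problems of Theorems 3.5, 4.1, or 4.2 in at most $I(N)$ iterations. If $I(N)=(\log N)^{O(1)}$, then P = NC. If $I(N)=N^{o(1)}$, then every problem in P has circuits of polynomial size and depth $\nu^{o(1)}$ on inputs of length $\nu$.*

**Proof.** A logarithmic-space reduction is computed by polynomial-size circuits of depth $O(\log^2\nu)$ and produces an instance with $N\le\nu^{O(1)}$. Compose it with the circuits for the iterations. Each iteration adds polynomial size and polylogarithmic depth. ∎

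Consider, in particular, the bound $O(\sqrt N\log(N/\varepsilon))$ for well-rounded polytopes. No barrier, penalty, or feedback function with parallelizable steps can reduce its factor $\sqrt N$ to $N^{o(1)}$, unless all of P admits the speedup in Corollary 4.1. The reduction has a large polynomial degree, so it does not show that the exponent $1/2$ is optimal.

## REFERENCES

1. A. E. Umnov and E. A. Umnov, "Using feedback functions in linear programming problems," Comput. Math. Math. Phys. **59**, 1626–1638 (2019).
2. R. Greenlaw, H. J. Hoover, and W. L. Ruzzo, *Limits to Parallel Computation: P-Completeness Theory* (Oxford Univ. Press, New York, 1995).
3. L. Csanky, "Fast parallel matrix inversion algorithms," SIAM J. Comput. **5**, 618–623 (1976).
4. D. Dobkin, R. J. Lipton, and S. Reiss, "Linear programming is log-space hard for P," Inf. Process. Lett. **8**, 96–97 (1979).
5. M. Serna, "Approximating linear programming is log-space complete for P," Inf. Process. Lett. **37**, 233–236 (1991).
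6. N. Megiddo, "A note on approximate linear programming," Inf. Process. Lett. **42**, 53 (1992).
7. L. Trevisan and F. Xhafa, "The parallel complexity of positive linear programming," Parallel Process. Lett. **8**, 527–533 (1998).
8. M. Luby and N. Nisan, "A parallel approximation algorithm for positive linear programming," in *Proc. 25th ACM STOC* (1993), pp. 448–457.
9. N. E. Young, "Sequential and parallel algorithms for mixed packing and covering," in *Proc. 42nd IEEE FOCS* (2001), pp. 538–546.
10. M. W. Mahoney, S. Rao, D. Wang, and P. Zhang, "Approximating the solution to mixed packing and covering LPs in parallel $\tilde O(\epsilon^{-3})$ time," in *Proc. 43rd ICALP* (2016), pp. 52:1–52:14.
11. Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming* (SIAM, Philadelphia, 1994).
12. A. Nemirovski, "On parallel complexity of nonsmooth convex optimization," J. Complexity **10**, 451–463 (1994).
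13. J. Diakonikolas and G. Kornowski, "Nearly-tight oracle complexity of packing and covering linear programs," arXiv:2611.30805 (2026).
14. U. Feige and J. Kilian, "Making games short," in *Proc. 29th ACM STOC* (1997), pp. 506–516.
15. Y. T. Kalai, R. Raz, and R. D. Rothblum, "How to delegate computations: The power of no-signaling proofs," in *Proc. 46th ACM STOC* (2014), pp. 485–494.
16. H. D. Sherali and W. P. Adams, "A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems," SIAM J. Discrete Math. **3**, 411–430 (1990).
17. J. Naor and M. Naor, "Small-bias probability spaces: Efficient constructions and applications," SIAM J. Comput. **22**, 838–856 (1993).
18. C. Lund, L. Fortnow, H. Karloff, and N. Nisan, "Algebraic methods for interactive proof systems," J. ACM **39**, 859–868 (1992).
19. R. E. Ladner, "The circuit value problem is log space complete for P," SIGACT News **7** (1), 18–20 (1975).
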